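# Short Proofs of Coverage, Focusing, and Detection-Delay Guarantees for Collision-Free Dispatch

Claude

*Autonomous unpublished manuscript*

## Abstract

A fleet that searches for anomalies must keep visiting every location, whatever its dispatch policy has learned. Xia, Zhang, and Liu prove such a persistent-coverage theorem for the executed policy of DispatchPPO, together with results on focusing and detection delay. Their coverage proof, like an earlier proof for Markov decision processes, combines a multi-step reachability estimate with a martingale limit argument. We replace both by a one-step observation and the strong law for coin tossing. The proof takes two paragraphs. For $N$ vehicles, graph diameter $D$, and exploration rate $\epsilon$, it improves the guaranteed hit rate from $(\epsilon/9)^{ND}/D$ to $(\epsilon/9)^D$. One estimate on the evidence statistics then gives the focusing theorem in full. The delay bound is false as printed, because it charges nothing for a mismatch between the true shift and the shift built into the detector. We prove it with the corrected information number, which equals the printed one when the two shifts agree.

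## 1 Introduction

In route-wise monitoring, unmanned aerial vehicles (UAVs) move on a graph and measure only the locations they occupy. Measurements steer the routes, and routes select the measurements, so the sequence of visits has a complicated dependence structure. Xia, Zhang, and Liu [1] analyze a policy that mixes a learned dispatch rule with uniform exploration and masks moves that could collide. Their Theorem 1 says that every location has a positive long-run visitation frequency. Their Theorem 2 says that UAVs come to dwell on strong isolated anomalies, and their Theorem 3 bounds the detection delay. The first theorem supplies the positive frequencies that the other two require.

Our proof of coverage follows a single number, the distance from the target to the nearest UAV. The mask can stop that UAV from stepping toward the target only when another UAV has just claimed the same cell, and then the distance falls anyway. Each step therefore makes progress with probability at least $\epsilon/9$, regardless of the rest of the fleet. Independent coins can force this progress, and every run of $D$ heads ends at the target.

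This note contains three results. (i) We prove persistent coverage at full strength, with a hit-rate bound independent of the fleet size. (ii) We deduce the focusing theorem at full strength from one estimate on the evidence. (iii) We disprove the printed delay bound and prove a corrected one from the same estimate. The only limit theorems used are the strong law for i.i.d. variables and the basic convergence theorems of integration. No result of [1] is assumed.

## 2 Related Work

Table 1 compares our coverage proof with the two closest proofs we know. The proof in [1] prescribes the actions of all $N$ UAVs for $D$ steps and applies the Azuma–Hoeffding inequality and the Borel–Cantelli lemma to blocks of time. Rokhlin [2] had earlier proved positive visitation frequencies for persistently exploring policies in communicating Markov decision processes. We take from [1] the probability floor $\epsilon/9$ and the idea of using a nearest UAV. Our coins come from the classical quantile coupling [3]. What we add is the one-step estimate that makes this coupling apply without any control of the other UAVs.

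**Table 1:** Ingredients of proofs of positive visitation frequency.

| Proof | Estimate on the motion | Passage to the limit |
|---|---|---|
| Rokhlin [2] | Multi-step comparison with powers of a transition matrix | Doob decomposition and martingale strong law |
| Xia, Zhang, and Liu [1] | Collision-free plan of $ND$ actions | Martingale differences, Azuma–Hoeffding, and Borel–Cantelli |
| This note | One action of one UAV | Strong law for coin tossing |

On the detection side, the statistic is Page's CUSUM [4] with the inflation of unobserved streams used by Liu, Mei, and Shi [5]. Srivastava, Pasqualetti, and Bullo [6] express delay through visit probability times information for a vehicle that samples regions independently. The loss of information under a mismatched post-change model is known for fully observed streams; see Wu and Yang [7]. Our focusing argument condenses Lemmas 3 and 4 of [1] and uses their idea. It relies on Doob's optional-skipping principle [8], which we reprove. Our delay argument follows the standard treatment of first-passage times by a strong law and an integrable bound [9].

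## 3 Problem Formulation

We use the model of [1], writing $C$ for its $C^U$ and $\epsilon$ for its $\epsilon_{\mathrm{IC}}$. Throughout, $a^+=\max\{a,0\}$.

**Environment dynamics.** The locations $[K]=\{1,\dots,K\}$ are the vertices of a graph, and $N$ UAVs start at distinct locations. Let $z_t^k=1$ if $k$ is occupied at time $t$, and $z_t^k=0$ otherwise. At each time $t\ge1$, the fleet reads $x_t^k$ at the occupied locations. Each UAV then stays or moves to a neighbor.

**Detection statistic.** Fix $C>0$ and reference shifts $m_k>0$. The detector of [1] has $m_k=\mu_{\min}$ for all $k$. Put $\ell_k^\pm(x)=\pm m_kx-m_k^2/2$ and $w_0^{k,\pm}=0$, and set
$$
w_t^{k,\pm}=\begin{cases}\big(w_{t-1}^{k,\pm}+\ell_k^\pm(x_t^k)\big)^+,& z_t^k=1,\\[2pt] w_{t-1}^{k,\pm}+C,& z_t^k=0.\end{cases}\tag{1}
$$
The evidence at $k$ is $w_t^k=\max\{w_t^{k,+},w_t^{k,-}\}$, and $\Lambda_t$ is the sum of the $N$ largest values of $w_t^k$. The alarm time is $T(H)=\inf\{t\ge1:\Lambda_t\ge H\}$. The proofs are unchanged if this inequality is strict.

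**Executed policy.** The UAVs choose their destinations in a fixed order. A move is *available* unless it leads to the destination of an earlier UAV or the current location of a later one. Destinations are therefore distinct. Staying is always available, because no earlier UAV was allowed to choose that location.

With probability $\epsilon\in(0,1)$, a UAV picks uniformly among its available actions. Otherwise, a UAV at $k$ stays with probability
$$
\xi_t^k=\frac1{1+e^{-\Delta_t^k}},\qquad \Delta_t^k=w_t^k-\max\{w_t^j: j\text{ is an available neighbor of }k\},
$$
where $\xi_t^k=1$ if no neighbor is available. The remaining probability is spread over the available moves by an arbitrary rule that may depend on the history. In [1], this rule is a trained network.

**Assumptions.** **(A1)** The graph is undirected and connected, with diameter $D$ and degrees at most $8$, and $1\le N<K$. **(A2)** The change time $\tau\in\{1,2,\dots\}\cup\{\infty\}$ and the shifts $\mu_k\in\mathbb R$ are fixed, and $\mathcal B=\{k:\mu_k\ne0\}$. **(A3)** The vector $(x_t^1,\dots,x_t^K)$ is independent of all earlier measurements and moves. Its coordinates may be dependent, with $x_t^k\sim\mathcal N(0,1)$ for $t<\tau$ and $x_t^k\sim\mathcal N(\mu_k,1)$ for $t\ge\tau$.

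By (A1), a UAV has at most nine available actions. Hence, given the past and the choices of earlier UAVs,
$$
\text{every available action has probability at least }\eta:=\epsilon/9.\tag{2}
$$

## 4 Theoretical Properties of the Executed Policy

The policy does not depend on $H$, so we let it run forever. This is the regime $H\to\infty$ of the coverage theorem in [1]. The hit rate and the normalized visitation frequency are
$$
\rho_k=\liminf_{t\to\infty}\frac1t\sum_{s=1}^t z_s^k,\qquad q_k=\rho_k/N.
$$
Neither changes if counting starts at a later time.

**Theorem 1 (Persistent Coverage).** *With probability 1, $\rho_k\ge(\epsilon/9)^D$ for every $k\in[K]$. In particular, every location is visited infinitely often and has $q_k>0$.*

The proof is in Appendix A.1. This contains Theorem 1 of [1], whose hypothesis relating $C$ to the shifts is unnecessary. The behavior after a change is governed by the mean evidence gained per visit,
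$$
\kappa_k=m_k|\mu_k|-\tfrac12m_k^2 .
$$

**Theorem 2 (Evidence-Based Focusing).** *Let $\tau<\infty$. Suppose that $\kappa_k>C$ and that $\kappa_j\le C$ for every neighbor $j$ of $k$. With probability 1, as $t\to\infty$ through the times at which $k$ is occupied, $\xi_t^k\to1$ and the conditional probability that the occupant stays has lower limit at least $1-8\epsilon/9$.*

The proof is in Appendix A.2. This contains Theorem 2 of [1], whose further hypothesis $\rho_k>0$ holds automatically.

To state the delay bound, let $I_k=\mu_k^2/2$ be the Kullback–Leibler information at $k$. Theorem 3 of [1] asserts that, as $H\to\infty$,
$$
\mathbb E[T(H)-\tau]\le\min_{k\in\mathcal B}\frac{H}{Nq_kI_k}+O(1).\tag{3}
$$
We have dropped the restriction $q_k>0$ from the minimum, as Theorem 1 allows. The $q_k$ are defined along sample paths, so we take the expectation of the right side. This has no effect when they are constants.

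**Theorem 3 (Detection-Delay Bound).** *Let $\tau<\infty$, $\mathcal B\ne\emptyset$, and $|\mu_k|\ge m_k$ for $k\in\mathcal B$. For all sufficiently large $H$,*
$$
\mathbb E[T(H)-\tau]\le\mathbb E\left[\min_{k\in\mathcal B}\frac{H}{Nq_k\kappa_k}\right].
$$

The proof is in Appendix A.3, which also treats likelihood-ratio statistics for non-Gaussian densities. Since
$$
I_k-\kappa_k=\tfrac12(|\mu_k|-m_k)^2,\tag{4}
$$
Theorem 3 gives (3), without its additive constant, whenever $m_k=|\mu_k|$ on $\mathcal B$. The argument for (3) in [1] needs this equality in its last step, where the deployed statistic is said to dominate the likelihood-ratio CUSUM. Without the equality, (3) can fail.

**Proposition 1 (Failure Under Mismatch).** *Let $\tau<\infty$, $m_j=\mu_{\min}$ for all $j$, and $\mathcal B=\{k\}$ with $|\mu_k|\ge\mu_{\min}$. Then (3) fails by a margin linear in $H$ if either*

*(i) $\eta^DI_k>\kappa_k+NC$, or*

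*(ii) $t^{-1}\sum_{s=1}^tz_s^k$ converges almost surely to a constant $\rho$ with $\rho(|\mu_k|-\mu_{\min})^2>2NC$.*

The proof is in Appendix A.4. Since $I_k$ is quadratic in $|\mu_k|$ and $\kappa_k$ is linear, (i) holds for all large shifts, on every graph and for every learned rule. Moderate shifts are affected too. For the values $\mu_{\min}=1$, $C=0.01$, $N=1$, and $|\mu_k|=2$ used in [1], the inequality in (ii) reads $\rho>0.02$.

## 5 Conclusion

Persistent coverage follows from one local fact: a claim by another UAV never costs the fleet a step toward the target. Once visits have positive frequency, the ordinary strong law controls the evidence statistics, and focusing and a delay bound follow.

**Limitations and future work.** We do not prove (3) in its printed generality, since Proposition 1 rules this out. The coverage bound holds for every learned rule and is exponentially small in the diameter, so it does not measure the benefit of training. Theorem 3 gives no explicit threshold beyond which it applies. Bounds at practical thresholds would need information about the trained policy.

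## A Theoretical Investigation of the Executed Policy

Let $\mathcal H_t$ denote the history just before the joint move from time $t$ to time $t+1$ is chosen.

### A.1 Proof and Lemma of Theorem 1

**Lemma 1 (Runs of Heads).** *Let $r_t\in\{0,\dots,D\}$ be a function of the UAV positions at time $t$. Call the joint move at time $t$ good if it gives $r_{t+1}\le(r_t-1)^+$. If, given $\mathcal H_t$, the move is always good with probability at least $\gamma$, then almost surely*
$$
\liminf_{t\to\infty}\frac1t\sum_{s=1}^t\mathbb 1\{r_s=0\}\ge\gamma^D .
$$

*Proof.* Take i.i.d. uniform variables $U_t$ on $[0,1)$, independent of the measurements. At time $t$, cut $[0,1)$ into intervals whose lengths are the conditional probabilities of the joint moves, placing the good moves first. Play the move whose interval contains $U_t$. This construction has the correct law, and $U_t<\gamma$ forces a good move. Since $D$ consecutive good moves bring $r$ to zero,
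$$
\mathbb 1\{r_{t+D}=0\}\ge\mathbb 1\{U_t<\gamma,\dots,U_{t+D-1}<\gamma\}.
$$
Along each residue class of $t$ modulo $D$, the variables on the right are i.i.d. with mean $\gamma^D$. The strong law gives the claim. □

*Proof of Theorem 1.* Fix $k$, and let $r_t$ be the distance from $k$ to the nearest UAV. If $r_t=0$, the UAV at $k$ stays with probability at least $\eta$, by (2). If $r_t\ge1$, a nearest UAV is adjacent to a location $j$ at distance $r_t-1$ from $k$, and $j$ is vacant by minimality. When this UAV's turn comes, either an earlier UAV has already chosen $j$, or the move to $j$ is available and has probability at least $\eta$. In both cases $j$ is occupied at time $t+1$ with conditional probability at least $\eta$. Lemma 1 with $\gamma=\eta$ gives $\rho_k\ge\eta^D$ almost surely. □

### A.2 Proof and Lemma of Theorem 2

From now on $\tau<\infty$. Count the visits to $k$ and the missed steps since the change by
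$$
n_t^k=\sum_{s=\tau}^tz_s^k,\qquad v_t^k=t-\tau+1-n_t^k\qquad(t\ge\tau-1).
$$

**Lemma 2 (Growth of the Evidence).** *For each $k$, there is a random walk $(R_i^k)_{i\ge0}$ with $R_0^k=0$ and i.i.d. $\mathcal N(\kappa_k,m_k^2)$ steps such that*
$$
w_t^k\ge R^k_{n_t^k}+Cv_t^k\qquad(t\ge\tau).\tag{5}
$$
*Moreover, almost surely,*
$$
\kappa_kn_t^k+Cv_t^k-o(t)\le w_t^k\le\kappa_k^+n_t^k+Cv_t^k+o(t).\tag{6}
$$

*Proof.* We suppress $k$. By Theorem 1, there are infinitely many visit times $\nu_1<\nu_2<\cdots$ from $\tau$ onward. If an event $E$ depends only on $x_{\nu_1},\dots,x_{\nu_{i-1}}$, then $E\cap\{\nu_i=t\}$ is decided before $x_t$ is drawn. By (A3), for every Borel set $A$,
$$
\Pr(E,\ x_{\nu_i}\in A)=\sum_{t\ge\tau}\Pr(E,\ \nu_i=t)\Pr(x_t\in A)=\Pr(E)\Pr(x_\tau\in A).
$$
Thus the readings $x_{\nu_i}$ are i.i.d. $\mathcal N(\mu,1)$.

The walks $R_i^\pm=\sum_{h=1}^i\ell^\pm(x_{\nu_h})$ have drifts $d^\pm=\pm m\mu-m^2/2$, the larger of which is $\kappa$. Let $R$ be a walk attaining it. By the strong law,
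$$
e_t:=\max_\pm\max_{0\le i\le t}|R_i^\pm-id^\pm|=o(t)\quad\text{almost surely}.
$$
Dropping the positive part in (1) and summing from $\tau$ to $t$ gives (5). Since $n_t\le t$, the lower bound in (6) follows.

For the upper bound, fix a sign. Let $s$ be the last time in $[\tau,t]$ at which $w_s^\pm=0$, or $s=\tau-1$ if there is none. The positive part in (1) has no effect on $(s,t]$, so
$$
w_t^\pm=w_s^\pm+R^\pm_{n_t}-R^\pm_{n_s}+C(v_t-v_s)\le w_{\tau-1}^\pm+\kappa^+n_t+Cv_t+2e_t .\qquad\square
$$

*Proof of Theorem 2.* Each neighbor $j$ of $k$ has $\kappa_j^+\le C$, so (6) gives $w_t^j\le Ct+o(t)$. Applying (6) at $k$ and then Theorem 1,
$$
w_t^k-w_t^j\ge(\kappa_k-C)\,n_t^k-o(t)\longrightarrow\infty\quad\text{almost surely}.
$$
There are finitely many neighbors, so $\xi_t^k\to1$ along the visits to $k$. The occupant stays with probability at least $(1-\epsilon)\xi_t^k+\epsilon/9$, which tends to $1-8\epsilon/9$. □

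### A.3 Proof and Lemma of Theorem 3

A limiting frequency controls the delay only up to $o(H)$. We absorb this error using the inflation $C$, which accrues on a positive fraction of the steps.

**Lemma 3 (Persistent Vacancy).** *Almost surely, $\liminf_{t\to\infty} v_t^k/t\ge\beta:=\eta^{ND}$ for every $k$.*

*Proof.* Let $r_t$ be the distance from $k$ to the nearest vacant location, which exists because $N<K$. If $r_t=0$, let all UAVs stay. Otherwise, a nearest vacant location has an occupied neighbor at distance $r_t-1$ from $k$. Let its occupant move into the vacancy while the others stay. In both cases the joint move is good and consists of $N$ available actions. By (2), Lemma 1 applies with $\gamma=\eta^N$. □

*Proof of Theorem 3.* Put $J=\max_{k\in\mathcal B}\rho_k\kappa_k$, so that the claimed bound is $H\,\mathbb E[1/J]$. We have $\kappa_k>0$ on $\mathcal B$, so Theorem 1 bounds $J$ below by a positive constant.

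Since $\Lambda_t\ge w_t^k$ for every $k$, (6) and Lemma 3 give $\liminf_t\Lambda_t/t\ge J+C\beta$ almost surely. On such a path, if $0<\lambda<J+C\beta$, then $T(H)\le\lceil H/\lambda\rceil$ for all large $H$. Hence
$$
\limsup_{H\to\infty}\frac{T(H)}H\le\frac1{J+C\beta}\quad\text{almost surely}.\tag{7}
$$

To take expectations, fix $k\in\mathcal B$ and put $c=\min\{\kappa_k/2,C\}$ and $Y=\sup_{i\ge0}(ci-R_i^k)\ge0$. For small $\theta>0$,
$$
\varphi(\theta):=\mathbb E\,e^{\theta(c-R_1^k)}=e^{\theta(c-\kappa_k)+\theta^2m_k^2/2}<1 .
$$
Since $\theta Y\le e^{\theta Y}\le\sum_{i\ge0}e^{\theta(ci-R_i^k)}$, we get $\theta\,\mathbb EY\le\sum_{i\ge0}\varphi(\theta)^i<\infty$. By (5), $w_t^k\ge c(t-\tau+1)-Y$, and so
$$
T(H)\le\tau+(H+Y)/c.\tag{8}
$$
For $H\ge1$, the ratio $T(H)/H$ is therefore at most the integrable variable $\tau+(1+Y)/c$. The reverse Fatou lemma and (7) yield
$$
\limsup_{H\to\infty}\frac{\mathbb E\,T(H)}H\le\mathbb E\,\frac1{J+C\beta}<\mathbb E\,\frac1J .
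$$
The last inequality is strict, so $\mathbb E[T(H)-\tau]\le\mathbb E\,T(H)\le H\,\mathbb E[1/J]$ for all large $H$. □

**General densities.** Suppose that each $k\in\mathcal B$ has pre-change and post-change densities $f_k$ and $g_k$, with $0<I(g_k,f_k)<\infty$, where $I(g_k,f_k)=\mathbb E_{g_k}\log(g_k/f_k)$. Suppose also that (1) uses the increment $\log(g_k/f_k)$ there. Then Theorem 3 holds with $\kappa_k=I(g_k,f_k)$. Indeed, (5) and the lower bound in (6) need only integrable steps, and normality was otherwise used only to get $\varphi(\theta)<1$. Now $\mathbb E_{g_k}[f_k/g_k]\le1$, so $\varphi$ is finite on $[0,1]$. It has $\varphi(0)=1$ and right derivative $c-I(g_k,f_k)<0$ at zero, so again $\varphi(\theta)<1$ for small $\theta>0$.

### A.4 Proof of Proposition 1

*Proof.* Every $j\ne k$ has $\kappa_j<0$. Summing the upper bound in (6) over the $N$ locations that make up $\Lambda_t$ gives
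$$
\Lambda_t\le\kappa_kn_t^k+NCt+o(t)\quad\text{almost surely}.
$$
In case (i), put $\lambda=\kappa_k+NC$ and $\lambda'=\eta^DI_k$. In case (ii), put $\lambda=\rho\kappa_k+NC$ and $\lambda'=\rho I_k$. The hypotheses and (4) give $0<\lambda<\lambda'$. In both cases, almost surely, $\limsup_t\Lambda_t/t\le\lambda$ and $Nq_kI_k\ge\lambda'$; case (i) uses Theorem 1 here.

The time $T(H)$ is finite by (8), tends to infinity with $H$, and satisfies $H\le\Lambda_{T(H)}$. Hence $\liminf_H T(H)/H\ge1/\lambda$ almost surely. By Fatou's lemma,
$$
\liminf_{H\to\infty}\frac{\mathbb E[T(H)-\tau]}H\ge\frac1\lambda>\frac1{\lambda'}\ge\frac1{Nq_kI_k}\quad\text{almost surely}.
$$
This contradicts (3) by a margin linear in $H$, whether its right side is read pathwise or in expectation. □
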